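# A short proof of the equivalence between the maximum flow blocker and interdiction problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Combinatorial optimization; Blocker problem; Interdiction problem; Minimum cut

**Abstract.** Consider a finite directed network with non-negative capacities and removal costs on its arcs. The maximum flow blocker problem asks for the cheapest removal of arcs that brings the maximum flow down to a target. The maximum flow interdiction problem asks for the removal within a budget that leaves the smallest maximum flow. Bentoumi, Furini, Mahjoub and Martin (2025) showed, through integer programming formulations, that once capacities and costs are exchanged, an optimal solution of either problem yields one of the other by a minimum cut computation. We prove this with one set inclusion and one closed chain of inequalities, which gives both directions and the equality of the optimal values together. The only tool is the max-flow min-cut theorem, which is itself a special case of the result. We also correct two formulas for the optimal values printed in that article.

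## 1. Introduction

Let $N=(V,A)$ be a finite directed network with a source $s$ and a destination $t\neq s$. A *weight vector* is a vector $\boldsymbol g\in\mathbb R^A_{\ge0}$, and we write $g(X)=\sum_{a\in X}g_a$ for $X\subseteq A$. Removing the arcs of $X$ leaves the network $N-X$. We denote by $f_g(X)$ the maximum value of an $s$–$t$ flow in $N-X$ when the capacities are $\boldsymbol g$.

For $U\subseteq V$ with $s\in U$ and $t\notin U$, let $\delta(U)$ be the set of arcs of $N$ that leave $U$. The *cuts* of $N-X$ are the sets $\delta(U)\setminus X$. The max-flow min-cut theorem (Ford & Fulkerson, 1956) states that

$$
f_g(X)=\min\big\{\,g(\delta(U)\setminus X)\;:\;U\subseteq V,\ s\in U,\ t\notin U\,\big\}. \tag{1}
$$

A cut attaining this minimum is called a *$\boldsymbol g$-minimum cut* of $N-X$.

Given capacities $\boldsymbol c$, costs $\boldsymbol r$ and a target $\Phi\ge0$, the *maximum flow blocker problem* (FB) is

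$$
\zeta(\mathrm{FB}(N,\boldsymbol c,\boldsymbol r,\Phi))=\min_{B\subseteq A}\{\,r(B):f_c(B)\le\Phi\,\}. \tag{2}
$$

Given capacities $\boldsymbol c$, costs $\boldsymbol q$ and a budget $\Psi\ge0$, the *maximum flow interdiction problem* (FI) is

$$
\zeta(\mathrm{FI}(N,\boldsymbol c,\boldsymbol q,\Psi))=\min_{W\subseteq A}\{\,f_c(W):q(W)\le\Psi\,\}. \tag{3}
$$

In both tuples the capacities come before the costs. Both problems have optimal solutions, since $B=A$ and $W=\emptyset$ are feasible.

The main structural result of Bentoumi et al. (2025), their Propositions 5 and 6, links the FB instance $(N,\boldsymbol c,\boldsymbol r,\Phi)$ to the FI instance $(N,\boldsymbol r,\boldsymbol c,\Phi)$. If the arcs of an optimal solution of one instance are removed, then a minimum cut of the remaining network, for the capacities of that instance, solves the other. This article gives a short proof of that result.

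Bentoumi et al. add an auxiliary arc $(t,s)$, with prohibitively large capacity and cost, in order to write flows as circulations. This arc belongs to no cut, and we omit it.

### 1.1. Illustration of the correspondence

Take $V=\{s,v,t\}$, $\Phi=2$ and the following three arcs.

| Arc | $c_a$ | $r_a$ |
|---|---|---|
| $(s,t)$ | 4 | 1 |
| $(s,v)$ | 2 | 4 |
| $(v,t)$ | 3 | 2 |

In the FB instance, the arc $(s,t)$ must be removed, and this suffices. The unique optimal solution is $B=\{(s,t)\}$, of cost 1.

In the FI instance $(N,\boldsymbol r,\boldsymbol c,2)$, only the arc $(s,v)$ is affordable, and its removal lowers the flow from 3 to 1. The unique optimal solution is $W=\{(s,v)\}$.

Here $B$ is the $\boldsymbol r$-minimum cut of $N-W$, and $W$ is the $\boldsymbol c$-minimum cut of $N-B$.

### 1.2. Related results and literature review

Wood (1993) gave a compact integer linear programming (ILP) model for the FI. Bentoumi et al. (2025) derive one for the FB, and obtain their result by observing that the two models coincide after the data are exchanged. The result is also presented by Martin (2024, Section 3.2), who notes that it rests on the max-flow min-cut relation.

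The combinatorial idea behind it is older. Phillips (1993) observed that some optimal FI solution lies inside a cut. The FI therefore amounts to choosing a cut and splitting it into a removed part and a remaining part. This description appears in Zenklusen (2008, Section 4.2) and, for general families of sets, in Cong and Tian (2026). The fact that the removed arcs and a cut of the remaining network together separate $s$ from $t$ is used in Zenklusen (2008, proof of Theorem 4).

The closest earlier result is that of Zenklusen (2010). Chestnut and Zenklusen (2017, Section 5) credit that article with the equivalence of the FI and its minimum-cost version, which is the FB, and they note that approximation factors carry over. As we recall it, Zenklusen's argument is the symmetry between capacities and costs in a split cut. We were unable to consult the journal text to confirm its details. We claim neither the equivalence nor this symmetry as new.

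### 1.3. Contributions and outline of the paper

Our contribution is a direct proof of the statement about optimal solutions, with no reformulation of either problem. It is given in Sections 2.1 and 2.2. It covers every optimal solution, every minimum cut, and all non-negative real data. Section 2.3 gives the formulas for the optimal values and explains why the printed ones need correction. Section 3 compares the proof with the earlier arguments and shows that the result contains (1). The Appendix recalls the classical proof of (1), so that the article relies on no outside result.

## 2. Solving each problem via the other

### 2.1. An exchange property of minimum cuts

The first proposition describes what happens when a set of removed arcs is traded for a minimum cut of the network it leaves.

**Proposition 1.** *Let $\boldsymbol g,\boldsymbol h$ be weight vectors, let $X\subseteq A$, and let $Y$ be a $\boldsymbol g$-minimum cut of $N-X$. Then*

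$$
g(Y)=f_g(X)\qquad\text{and}\qquad f_h(Y)\le h(X).
$$

**Proof.** The equality is (1). Write $Y=\delta(U)\setminus X$. Then $\delta(U)\setminus Y\subseteq X$, so (1) gives $f_h(Y)\le h(\delta(U)\setminus Y)\le h(X)$. □

### 2.2. Optimal solutions of the FB and the FI

The main result follows by making this trade in both problems at the same time.

**Proposition 2.** *Let $\boldsymbol c,\boldsymbol r$ be weight vectors and let $\Phi\ge0$. Let $B$ be any optimal solution of the FB instance $(N,\boldsymbol c,\boldsymbol r,\Phi)$, and let $W$ be any optimal solution of the FI instance $(N,\boldsymbol r,\boldsymbol c,\Phi)$. Then:*

1. *every $\boldsymbol r$-minimum cut $B'$ of $N-W$ is optimal for the FB instance;*
2. *every $\boldsymbol c$-minimum cut $W'$ of $N-B$ is optimal for the FI instance;*
3. *the two instances have the same optimal value.*

**Proof.** By Proposition 1,

$$
f_c(B')\le c(W)\le\Phi\qquad\text{and}\qquad c(W')=f_c(B)\le\Phi,
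$$

so $B'$ is feasible for the FB and $W'$ is feasible for the FI. Hence

$$
r(B)\;\le\;r(B')\;=\;f_r(W)\;\le\;f_r(W')\;\le\;r(B). \tag{4}
$$

The first and third steps hold by the optimality of $B$ and $W$, and the other two by Proposition 1. All terms of (4) are therefore equal, which proves the three claims. □

Claim 1 is Proposition 5 of Bentoumi et al. (2025). Claim 2, with $(\boldsymbol c,\boldsymbol r,\Phi)$ renamed $(\boldsymbol q,\boldsymbol c,\Psi)$, is their Proposition 6. We have not used their assumptions that the data are positive integers and that $\Phi<f_c(\emptyset)$.

### 2.3. Optimal values of the FB and the FI

The optimal values can be read directly from (4).

**Corollary 1.** *With the assumptions and notation of Proposition 2,*

$$
\zeta(\mathrm{FB}(N,\boldsymbol c,\boldsymbol r,\Phi))=f_r(W), \tag{5}
$$

$$
\zeta(\mathrm{FI}(N,\boldsymbol r,\boldsymbol c,\Phi))=r(B)=f_r(W'). \tag{6}
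$$

These formulas replace equations (23) and (24) in Corollary 1 of Bentoumi et al. (2025), which do not hold as printed. The instance of Section 1.1, where both optimal values equal 1, shows this.

- Their equation (23) has $f_c(W)$ in place of $f_r(W)$. In our instance $f_c(W)=4$. This is a notational slip: their worked example uses the capacities of the FI instance, as in (5).
- Their equation (24) identifies the FI value with the maximum flow in $N-B$. In our instance $f_c(B)=f_r(B)=2$, so it fails with either capacity vector. The correct quantity is the cost of $B$, or equivalently the flow in $N-W'$, as in (6).

Neither correction affects their Propositions 5 and 6.

## 3. Comparison with the earlier arguments

### 3.1. The proof through ILP models

The proof of Bentoumi et al. (2025) is short once the two compact models are available, but the work lies in deriving them. The FB model uses a penalty reformulation due to Cormican et al. (1998), linear programming duality, total unimodularity, and a reduction from two levels to one. The FI model of Wood (1993) uses another dualization and a linearization. The variables of an optimal solution must then be interpreted as a minimum cut. Section 2 uses none of these steps.

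The compact FB model can also be justified directly from (1), although our proof does not need it. The model minimizes $\sum_a r_ax_a$ over binary vectors $\boldsymbol x,\boldsymbol\mu,\boldsymbol\gamma$ subject to

$$
\sum_{a\in A}c_a\mu_a\le\Phi,\qquad \gamma_t-\gamma_s\ge1,\qquad \mu_a+x_a+\gamma_u-\gamma_v\ge0\quad\text{for }a=(u,v)\in A.
$$

Let $X$ and $M$ be the supports of $\boldsymbol x$ and $\boldsymbol\mu$, and let $U=\{u:\gamma_u=0\}$. The constraints say that $c(M)\le\Phi$, $s\in U$, $t\notin U$ and $\delta(U)\setminus X\subseteq M$. By (1), such $U$ and $M$ exist exactly when $f_c(X)\le\Phi$.

### 3.2. The argument through split cuts

A proof of Proposition 2 from the split-cut description of Section 1.2 has three stages:

1. Show that removed arcs may be assumed to lie in one cut, and rewrite both problems as optimizations over split cuts.
2. Identify the two rewritten problems by swapping the parts of the cut.
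3. Return to the original problems, checking in each direction that an arbitrary optimal solution and an arbitrary minimum cut give an optimal split cut.

Proposition 1 expresses the same symmetry, but it applies to every arc set $X$, whether or not $X$ lies in a cut. No normal form or intermediate problem is therefore required. Because the chain (4) closes, there is also no converse to prove, and the equality of values is obtained together with the optimality of the two cuts. The gain over the split-cut argument is thus a shorter deduction from the same underlying idea.

### 3.3. The role of the max-flow min-cut theorem

The one tool we use is already a special case of Proposition 2. Take $c_a=2$ for every arc and $\Phi=1$. No arc is affordable in the FI instance, so its value is $f_r(\emptyset)$.

Any surviving $s$–$t$ path carries two units in the FB instance, so a set $B$ is feasible exactly when it meets all such paths. Every cut does so. Conversely, any such $B$ contains the cut $\delta(U)$, where $U$ is the set of vertices reachable from $s$ in $N-B$. The FB value is therefore the minimum $\boldsymbol r$-weight of a cut.

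Claim 3 of Proposition 2 is then the max-flow min-cut theorem for $(N,\boldsymbol r)$. Any proof of the full statement must use that theorem or prove it again.

## 4. Conclusion

Trading a set of removed arcs for a minimum cut of the remaining network turns the remaining flow into a cost, and the former cost into a bound on the new flow. Applied to an optimal solution of each problem, this observation yields the chain (4), and with it the correspondence between the FB and the FI in both directions.

## Appendix. Proof of the max-flow min-cut theorem

We recall the classical augmenting-path argument of Ford and Fulkerson. All arcs below are arcs of $N-X$.

A flow is a vector $\boldsymbol y$ with $0\le y_a\le g_a$ that is conserved at every vertex other than $s$ and $t$. Its value is the net outflow of $s$. If $s\in U$ and $t\notin U$, summing the net outflows over $U$ gives

$$
\operatorname{val}(\boldsymbol y)=\sum_{a\text{ leaves }U}y_a-\sum_{a\text{ enters }U}y_a\;\le\;g(\delta(U)\setminus X). \tag{A.1}
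$$

A maximum flow $\boldsymbol y$ exists by compactness. Let $U$ be the set of vertices reachable from $s$ by moving forward along arcs with $y_a<g_a$ and backward along arcs with $y_a>0$.

Suppose that $t\in U$, and take a simple $s$–$t$ path of such moves. Adding a small $\varepsilon>0$ on its forward arcs and subtracting $\varepsilon$ on its backward arcs gives a flow of larger value, a contradiction. Hence $t\notin U$.

By the definition of $U$, every arc leaving $U$ has $y_a=g_a$ and every arc entering $U$ has $y_a=0$. Thus (A.1) holds with equality for this set $U$, which proves (1). □
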